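# A critical correlation for generalized expectile estimating equations with many covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized expectile estimating equations (GEEE) attach a working correlation to asymmetric least squares. In general they are not the gradient of any loss. We study their roots when the number $p$ of covariates and the number $N$ of observations satisfy $p/N\to\kappa\in(0,1)$. We assume a fixed cluster size and Gaussian covariates, apart from a few that may drive heteroscedasticity. The working covariance is fixed and commutes with the within-subject covariance of the Gaussian covariates. With probability tending to one, every root whose sensitivity to the responses is bounded is described by a solution of a finite system that satisfies a stability inequality. Conversely, every regular stable solution describes exactly one root. For this root we obtain the limiting error, the limiting bias of the sandwich estimator, and valid intervals for the coefficients of the Gaussian covariates. The system has a closed form when Gaussian errors, the covariates and the working structure share one nonnegative AR(1) or exchangeable correlation. In that model, every level $\tau\ne1/2$ has a critical correlation $\rho_c<1$. Below it there is exactly one root of bounded sensitivity. From $\rho_c$ onward there is none, although the working correlation equals the error correlation.

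**Keywords:** Expectile regression, GEE, working correlation, proportional asymptotics, Kac–Rice formula, sandwich estimator.

## 1 Introduction

The generalized estimating equations (GEE) of Liang and Zeger (1986) use a working correlation to gain precision from repeated measurements. Barry, Oualkacha and Charpentier (2018) carried this device over to the expectile regression of Newey and Powell (1987). Their aim was to describe a whole response distribution while keeping the correlation structures of GEE. They obtained asymptotic normality and a sandwich variance for a fixed number of covariates.

This paper asks whether expectiles and working correlations remain compatible when there are many covariates. Each ingredient is harmless alone, since expectile regression and linear GEE both minimize a convex function. Their combination has a nonsymmetric Jacobian, and convexity no longer controls its roots.

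Existing theory does not answer the question. Results on GEE with a diverging number of covariates, such as those of Wang (2011), need $p$ to be much smaller than $N$. In the proportional regime, El Karoui et al. (2013) and Donoho and Montanari (2016) described convex M-estimators by a few scalar equations. Vilucchio et al. (2025) treated nonconvex losses under a stability condition that goes back to de Almeida and Thouless (1978), and Liu, Adhikari and Pandit (2026) analyzed message passing with discontinuous proximal maps. Maillard, Ben Arous and Biroli (2020), Asgari, Montanari and Saeed (2025), and Montanari and Saeed (2026) studied stationary points with the Kac–Rice formula. These last works are the closest to ours in method. All of these proportional-regime results start from a loss function. For nongradient random systems, Fyodorov and Khoruzhenko (2016) and Touboul (2026) computed expected numbers of equilibria, which do not by themselves give the number in a typical sample.

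Under the Gaussian design conditions of Section 3, we make four contributions:

1. We show that every root of bounded sensitivity obeys a finite system of equations and an inequality $\chi<1$.
2. We show that each regular solution with $\chi<1$ corresponds to exactly one root. No monotonicity or smallness condition is needed.
3. We find the limiting bias of the sandwich estimator and give corrected standard errors.
4. In a Gaussian model with a common correlation matrix, we locate the breakdown of the GEEE exactly. In that model every correlation matrix other than the identity leads to breakdown for some $\kappa$ and $\tau$.

The proofs borrow two ideas. Transferring a property to the actual roots through Kac–Rice conditioning appears in Celentano, Fan and Mei (2023). Factorizing a free operator on Fock space follows Lehner (1999). To obtain existence and uniqueness without a loss, we deform the equations into linear ones along a path that leaves the limiting system unchanged.

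Section 2 defines the model and the limiting equations. Section 3 states the general results, and Section 4 applies them to the AR(1) and exchangeable structures. Section 5 discusses limitations. The proofs are in the supplementary material that follows.

## 2 Models and Methods

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\sigma_j(\cdot)$ for singular values. The quadratic Wasserstein distance is $W_2$. The standard normal density and distribution function are $\phi$ and $\Phi$. "With high probability" (w.h.p.) means with probability tending to one.

### 2.1 GEEE with many covariates

Subject $i=1,\dots,n$ has $m$ responses
$$y_i=U_i\gamma_0+X_i\beta_0+\varepsilon_i ,$$
and $N=nm$. The $m\times k$ matrix $U_i$ holds a few covariates, such as an intercept, treatment and time. The $m\times p$ matrix $X_i$ has covariance $K$ across visits and $\Sigma$ across covariates. Put $Q=K^{1/2}$ and $\mathbb X_i=[U_i,X_i]$.

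Fix $\tau\in(0,1)$ and let $\psi(t)=|\tau-\mathbf 1(t\le0)|\,t$ act coordinatewise. For a working covariance $V$, a *root* is a solution $(\hat\gamma,\hat\beta)$ of
$$\sum_{i=1}^n u_i=0,\qquad u_i=\mathbb X_i^TV^{-1}\psi(r_i),\qquad r_i=y_i-U_i\hat\gamma-X_i\hat\beta. \tag{1}$$

### 2.2 Sensitivity of a root

Let $D_i$ be the diagonal matrix of weights $|\tau-\mathbf 1(r_{it}\le0)|$. The bread matrix and the sandwich estimator are
$$\hat B=\sum_i\mathbb X_i^TV^{-1}D_i\mathbb X_i,\qquad \hat C=\hat B^{-1}\Big(\sum_iu_iu_i^T\Big)\hat B^{-T}.$$
The *standardized bread* is $\hat B/N$, computed with $X_i\Sigma^{-1/2}$ in place of $X_i$.

The hat matrix $H$ has blocks $Q^{-1}\mathbb X_i\hat B^{-1}\mathbb X_j^TV^{-1}D_jQ$. When no residual vanishes, it is the derivative of the fitted values with respect to the responses, both standardized by $Q$. The *sensitivity* of a root is
$$S=\|H\|_F^2/p,$$
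with $S=\infty$ if $\hat B$ is singular. For least squares with $V=K$, it equals $1+k/p$.

### 2.3 The limiting equations

Let $(\varepsilon,U)$ be distributed as $(\varepsilon_i,U_i)$, and let $Z\sim\mathcal N(0,I_m)$ be independent of it. Put
$$e=Q^{-1}\varepsilon,\qquad \bar U=Q^{-1}U,\qquad g(x)=QV^{-1}\psi(Qx).$$
For $\theta=(a,\gamma,b)\in[0,\infty)\times\mathbb R^k\times(0,\infty)$, define $x_\theta$, $F_\theta$ and $M_\theta$ by
$$x_\theta+b\,g(x_\theta)=ae-\bar U\gamma+Z,\qquad F_\theta=b\,g(x_\theta),\qquad M_\theta=\frac{\partial F_\theta}{\partial Z}=I-\{I+b\,g'(x_\theta)\}^{-1}. \tag{2}$$
If $KV=VK$, the first equation multiplied by $V$ is the stationarity condition of a strongly convex function, so $x_\theta$ exists and is unique. Moreover, $V^{1/2}M_\theta V^{-1/2}$ is symmetric with eigenvalues in $(0,1)$.

The *limiting equations* are $\Psi(\theta)=0$, where
$$\Psi(\theta)=\big(\mathbb E|F_\theta|^2-\kappa m,\ \ \mathbb E\,Z^TF_\theta-\kappa m,\ \ \mathbb E\,\bar U^TF_\theta\big).$$
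A solution is *stable* if
$$\chi(\theta)=\frac{\mathbb E\|M_\theta\|_F^2}{\kappa m}<1 .$$
It is *regular* if $a>0$ and $\Psi'(\theta)$ is invertible.

By Stein's identity, every solution has $\mathbb E\operatorname{tr}M_\theta=\kappa m$. If $V$ is diagonal or $\tau=1/2$, then $M_\theta$ is symmetric and every solution is stable. Instability therefore requires both asymmetry and a working correlation.

To compare a root with a solution, put $\alpha=|\Sigma^{1/2}(\hat\beta-\beta_0)|$ and $g_i=QV^{-1}\psi(r_i)$, and define
$$\hat b=\frac{\alpha\sqrt p}{(\sum_i|g_i|^2)^{1/2}},\qquad \hat\theta=\Big(\frac1\alpha,\frac{\hat\gamma-\gamma_0}{\alpha},\hat b\Big),\qquad \hat Z_i=\frac{\hat b\,g_i-Q^{-1}X_i(\hat\beta-\beta_0)}{\alpha}.$$
The *discrepancy* between the root and $\theta$ is
$$|\hat\theta-\theta|+W_2\Big(\frac1n\sum_i\delta_{(e_i,\bar U_i,\hat Z_i)},\ \mathrm{law}(e,\bar U,Z)\Big).$$
When $a>0$, a small discrepancy means that $\alpha$ is near $1/a$, that $\hat\gamma-\gamma_0$ is near $\gamma/a$, and that the residuals are distributed nearly as $Qx_\theta/a$.

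## 3 Asymptotic properties

We use the following conditions.

**A1.** The pairs $(\varepsilon_i,U_i)$ are i.i.d. with a fixed law. The matrix $\mathbb E\,[\varepsilon,U]^T[\varepsilon,U]$ is finite and positive definite.

**A2.** $X_i=K^{1/2}\tilde X_i\Sigma^{1/2}$, where the entries of the $\tilde X_i$ are i.i.d. standard normal and independent of all $(\varepsilon_j,U_j)$. The matrices $K,V,\Sigma$ are positive definite, and $KV=VK$.

**A3.** $m,k,\tau,K,V$ are fixed, and $p/N\to\kappa\in(0,1)$.

Condition A1 allows any within-subject dependence, skewness, and heteroscedasticity in $U_i$. The commutation in A2 holds for serially independent covariates with any $V$, for $K=V$, and whenever both matrices are exchangeable.

### 3.1 Roots of bounded sensitivity

**Theorem 1.** *Assume A1–A3.*

*(i) For all $L,\delta>0$, w.h.p. every root with $S\le L$ has discrepancy at most $\delta$ from some stable solution.*

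*(ii) Suppose there is no stable solution. Then for every $c>0$ there is $\delta>0$ such that, w.h.p., at every root the standardized bread has at least $\delta p$ singular values below $c$.*

The degeneracy in (ii) affects a positive fraction of all directions, whichever root is chosen. The next result is the converse.

**Theorem 2.** *Assume A1–A3. Let $\theta_*$ be a regular stable solution, and put $\chi=\chi(\theta_*)$. For all sufficiently small $\delta>0$, w.h.p. exactly one root has discrepancy at most $\delta$ from $\theta_*$. Its discrepancy tends to zero in probability, and w.h.p. its standardized bread has smallest singular value at least a positive constant. Moreover,*
$$S\xrightarrow{p}\frac{\chi}{1-\chi}\cdot\frac{1-\kappa}{\kappa}. \tag{3}$$

Suppose the stable solutions are finitely many and all regular. The two theorems then show that, for every large $L$, the roots with $S\le L$ are w.h.p. in one-to-one correspondence with them.

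### 3.2 Variance estimation

At a root, let $\tilde b>0$ be the unique solution of
$$\sum_i\operatorname{tr}\{I-(I+\tilde b\,QV^{-1}D_iQ)^{-1}\}=p,$$
and put $\tilde\alpha^2=\tilde b^2\sum_i|g_i|^2/p$. These quantities depend only on the data, $\tau$, $V$ and $K$. They are analogues of the corrections that Bellec, Shen and Zhang (2022) gave for convex M-estimators.

**Theorem 3.** *In the setting of Theorem 2, the root found there satisfies*
$$\frac{\operatorname{tr}(\Sigma\hat C_{\beta\beta})}{\alpha^2}\xrightarrow{p}\frac{\mathbb E|(I-M_{\theta_*})F_{\theta_*}|^2}{\kappa m\,(1-\chi)}. \tag{4}$$
*For any deterministic nonzero vectors $v\in\mathbb R^p$,*
$$\frac{\sqrt p\;v^T(\hat\beta-\beta_0)}{\tilde\alpha\,(v^T\Sigma^{-1}v)^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$
*This remains true when $\Sigma^{-1}$ is replaced by $(N-p)(\sum_iX_i^TK^{-1}X_i)^{-1}$.*

A consistent sandwich would give the limit 1 in (4). For $\tau=1/2$ and $V=K$ the limit is $1-\kappa$, the familiar downward bias. The next section shows that for expectiles it can be arbitrarily large.

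## 4 Application to AR(1) and exchangeable correlations

Let $m\ge2$ and let $R$ be a positive definite correlation matrix. Consider the model
$$U_i=\mathbf 1_m,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2R),\qquad K=V=R, \tag{5}$$
with $\sigma>0$. All conditional expectiles are linear, and the working correlation is that of the errors.

Put $f(z)=1+z\Phi(z)/\phi(z)$. As the proof below shows, there is a unique $\zeta$ for which $\mu_\pm=\kappa f(\pm\zeta)$ lie in $(0,1)$ and
$$\frac{\mu_+(1-\mu_-)}{\mu_-(1-\mu_+)}=\frac{\tau}{1-\tau}. \tag{6}$$
Define
$$j(\rho)=1+\zeta^2\int_0^\rho\frac{\exp\{\zeta^2u/(1+u)\}}{\sqrt{1-u^2}}\,du,$$
$$\chi_R=\frac\kappa m\sum_{s,t}(R^{-1})_{st}R_{st}\,j(R_{st}),\qquad q_R=\frac\kappa m\sum_{s,t}(R^{-1})_{st}\int_0^{R_{st}}j(u)\,du .$$

**Theorem 4.** *Assume A1–A3 and (5).*

*(i) If $\chi_R<1$, then for every large $L$, w.h.p. exactly one root has $S\le L$. Theorems 2 and 3 apply to it with $\chi=\chi_R$, and*
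$$\alpha^2\xrightarrow{p}\frac{\sigma^2q_R}{1-q_R},\qquad \hat\gamma-\gamma_0\xrightarrow{p}\frac{\sigma\zeta}{\sqrt{1-q_R}}.$$
*If $\chi_R\ge1$, then for every $L$, w.h.p. no root has $S\le L$, and the conclusion of Theorem 1(ii) holds.*

*(ii) Let $\tau\ne1/2$, and let $R$ be AR(1) or exchangeable with parameter $\rho\in[0,1)$. Then*
$$\chi_R=\kappa\Big\{j(1)+d(\rho)\,\frac{j(1)-j(\rho)}{1-\rho}\Big\},\qquad d(\rho)=\begin{cases}\dfrac{2(m-1)\rho^2}{m(1+\rho)}&\text{AR(1)},\\[2mm]\dfrac{(m-1)\rho^2}{1+(m-1)\rho}&\text{exchangeable}.\end{cases}$$
*There is a unique $\rho_c\in(0,1)$ such that $\chi_R<1$ exactly when $\rho<\rho_c$. As $\rho\uparrow\rho_c$, the limit of $\alpha^2$ stays bounded, while the limits in (3) and (4) tend to infinity.*

*(iii) For every $R\ne I$ and every sufficiently small $\kappa>0$, we have $\chi_R>1$ for all $\tau$ close enough to $0$ or $1$.*

For example, take AR(1) with $m=4$ and $\kappa=0.2$. The formula gives $\rho_c\approx0.97$ at $\tau=0.9$ and $\rho_c\approx0.70$ at $\tau=0.99$. At $\tau=1/2$ we have $\chi_R=\kappa$ for every $R$, so there is no threshold.

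## 5 Conclusion

Under A1–A3, the inequality $\chi<1$ decides whether a regular solution of the limiting equations is realized by a well-conditioned root of the GEEE. In model (5) this gives an exact limit on how much correlation can be combined with a given expectile level. Near that limit, the sandwich estimator overstates the squared error by an arbitrarily large factor.

The results do not count roots of unbounded sensitivity. In particular, we do not claim that a root exists above the threshold. We have also not treated an estimated working correlation, non-Gaussian $X_i$, or noncommuting $K$ and $V$.

## Supplementary material: proofs

A linear change of $\beta$ reduces everything to $\Sigma=I$. The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is taken large. We use Gaussian concentration for Lipschitz functions throughout.

### S.1 An equivalent system

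Let $Y$ be the $N\times p$ matrix that stacks the $\tilde X_i/\sqrt p$. In expressions of dimension $N$, the symbols $e,\bar U,Z$ denote stacked arrays. Given $\theta$ and $Z\in\mathbb R^N$, let $x$ and $w$ stack the values of $x_\theta$ and $F_\theta$ at $(e_i,\bar U_i,Z_i)$. Consider the system in $(\theta,Z,h)$, with $h\in\mathbb R^p$:
$$Z-w+Yh=0,\qquad Y^Tw=0,\qquad |h|^2=|w|^2=p,\qquad \bar U^Tw=0. \tag{7}$$
Its solutions also satisfy $Z^Tw=p$.

**Lemma 1.** *W.h.p. the following hold. The singular values of $[e/\sqrt p,\bar U/\sqrt p,Y]$ lie in $[c,C]$. Every root has $\hat\theta$ in a fixed compact box $\Theta\subset[0,\infty)\times\mathbb R^k\times(0,\infty)$. The roots correspond one-to-one to the solutions of (7) with $a,b>0$, through $\theta=\hat\theta$, $Z=\hat Z$ and $h=\sqrt p(\hat\beta-\beta_0)/\alpha$.*

*Proof.* The first claim follows from A1, from $\kappa<1$, and from the usual singular value bounds for $Y$ and for its projection orthogonal to $[e,\bar U]$.

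For a unit vector $(a,\gamma)$, the vector $v=g(ae-\bar U\gamma)$ has norm at least $c\sqrt n$. Given $v$, the ratio $p|Y^Tv|^2/|v|^2$ is chi-squared with $p$ degrees of freedom. A fixed finite net on the unit sphere therefore gives $|Y^Tv|\ge c\sqrt n$ for all unit $(a,\gamma)$.

At a root, $Y^Tg\{e-\bar U(\hat\gamma-\gamma_0)-\sqrt p\,Y(\hat\beta-\beta_0)\}=0$. Since $g$ is Lipschitz and positively homogeneous, it follows that $|(1,\hat\gamma-\gamma_0)|\le C\alpha$. This bounds the first two components $(a,\gamma)$ of $\hat\theta$.

The vector $x=ae-\bar U\gamma-Yh$ stacks the $Q^{-1}r_i/\alpha$, and its norm is of exact order $\sqrt n$. Hence $\hat b=\sqrt p/|g(x)|$ lies in $[c,C]$. With $w=\hat bg(x)$ and $Z=w-Yh$, equations (2) and (7) hold. These substitutions can be reversed. ∎

### S.2 The linearized operator

Let $\mathcal M$ be the set of $m\times m$ matrices $M$ such that $V^{1/2}MV^{-1/2}$ is symmetric with spectrum in $[c_0,1-c_0]$. It is compact and convex. For small $c_0$ it contains $M_\theta$ for all $b$ in any given compact subset of $(0,\infty)$.

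For a block diagonal $\mathbf M$ with $n$ blocks in $\mathcal M$, put $\mathbf B=\mathbf M^{-1}-I$. Let $t>0$ solve $\operatorname{tr}\,t(\mathbf B+t)^{-1}=p$. This $t$ is unique and lies in $[c,C]$. Define
$$\mathbf G=(\mathbf B+t)^{-1},\qquad\chi(\mathbf M)=\frac{t^2\|\mathbf G\|_F^2}{p},\qquad \mathbf L=\begin{pmatrix}\mathbf B&Y\\Y^T&0\end{pmatrix},\qquad \mathbf L^-_\eta=(\mathbf L^T\mathbf L+\eta^2)^{-1}\mathbf L^T .$$
Block subscripts $1$ and $2$ refer to $\mathbb R^N$ and $\mathbb R^p$.

**Lemma 2.** *Each assertion below holds with probability at least $1-e^{-cn}$, where $c$ may depend on the stated constants.*

*(a) Given $L$, there are $\eta,\delta>0$ such that, for all $\mathbf M$, the bound $\operatorname{tr}(\mathbf L^T\mathbf L+\eta^2)^{-1}\le Lp$ implies $\chi(\mathbf M)\le1-\delta$.*

*Now fix $\delta>0$ and consider only $\mathbf M$ with $\chi=\chi(\mathbf M)\le1-\delta$. There is $c_1>0$ such that the following hold for every $\epsilon>0$.*

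*(b) For all such $\mathbf M$,*
$$\sum_j\log\max\{\sigma_j(\mathbf L),c_1\}\le-\log\det\mathbf M-p+\epsilon n.$$

*(c) For one given $\mathbf M$ and given unit vectors $v,v'$, we have $\sigma_{\min}(\mathbf L)\ge c_1$ and $|v^T\{(\mathbf L^{-1})_{11}-\mathbf G\}v'|\le\epsilon$.*

*(d) For small fixed $\eta$, for all such $\mathbf M$, and for all block diagonal $\mathbf T$ with $\|\mathbf T\|\le1$, the following hold up to errors of at most $\epsilon n$:*
$$\|\mathbf B(\mathbf L_\eta^-)_{11}\|_F^2=\frac{\|\mathbf B\mathbf G\|_F^2}{1-\chi},\qquad \|(\mathbf L^-_\eta)_{21}\mathbf T\|_F^2=\frac{t^2\|\mathbf G\mathbf T\|_F^2}{1-\chi}.$$

*Proof.* **Step 1: results quoted.** Let $\mathcal H=A_0+\sum_jz_jA_j$, with symmetric $d\times d$ matrices $A_j$ and i.i.d. standard normal $z_j$. Its free model $\mathcal H_f$ replaces $z_j$ by $l_j+l_j^*$, where the $l_j$ are the creation operators on the full Fock space. Thus $l_i^*l_j=\delta_{ij}$, and $l_j^*$ annihilates the vacuum. Let $\mathsf E$ be the entrywise vacuum expectation. Put $\mathsf s^2=\|\sum_{j\ge1}A_j^2\|$ and $\mathsf v^2=\|\operatorname{Cov}(\mathcal H)\|$.

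- **(F1)** With probability at least $1-e^{-u^2}$, the spectrum of $\mathcal H$ lies within $C\{\sqrt{\mathsf{vs}}(\log d)^{3/4}+\mathsf vu\}$ of that of $\mathcal H_f$.
- **(F2)** If $\Omega$ is a matrix with $\operatorname{Im}\Omega\succ0$, then $\|\mathbb E(\mathcal H-\Omega)^{-1}-\mathsf E(\mathcal H_f-\Omega)^{-1}\|\le\mathsf v^2\mathsf s^2\|(\operatorname{Im}\Omega)^{-5}\|$. Expected normalized traces of a fixed smooth compactly supported function differ by $O(\mathsf v^2\mathsf s^2)$.
- **(F3)** The matrix $\mathcal G=\mathsf E(\mathcal H_f-\Omega)^{-1}$ satisfies $\mathcal G^{-1}=A_0-\Omega-\sum_{j\ge1}A_j\mathcal GA_j$.

Facts (F1) and (F2) are Theorems 2.1 and 2.8 and Corollary 2.9 of Bandeira, Boedihardjo and van Handel (2023). Fact (F3) is the Dyson equation; see Haagerup and Thorbjørnsen (2005).

We apply them to $\mathcal H=\begin{pmatrix}0&\mathbf L\\\mathbf L^T&0\end{pmatrix}$, for which $\mathsf s=O(1)$ and $\mathsf v=O(n^{-1/2})$. The matrix $\mathbf L_\eta^-$ is a block of $(\mathcal H-i\eta)^{-1}$.

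**Step 2: reduction to the free model.** By (F2), the spectral sums in (a) and (b) have expectations within $o(n)$ of their free values, uniformly in $\mathbf M$. So do the squared norms in (d). Indeed, they are traces of derivatives of the resolvent with respect to $\Omega$, and Cauchy's formula extends (F2) to those derivatives.

The spectral sums, and $\sqrt n$ times the norms in (d), are $O(1)$-Lipschitz in $\sqrt p\,Y$. A deviation of order $n$ therefore has probability at most $e^{-cn^2}$. These statistics are also $O(n)$-Lipschitz in $(\mathbf M,\mathbf T)$ for the operator norm. A net of size $e^{Cn}$ makes the comparison uniform. It remains to study the free model $\mathbf L_f$.

**Step 3: proof of (b)–(d).** Write $\mathbf L_f=\operatorname{diag}(\mathbf B,0)+\ell+\ell^*$, where $\ell=\sum_jE_j\otimes l_j$ and the $E_j$ are the symmetric coefficient matrices of $\mathbf L$. For $T=\operatorname{diag}(T_1,T_2)$,
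$$\ell^*T\ell=\mathcal S(T):=p^{-1}\operatorname{diag}\big((\operatorname{tr}T_2)I_N,\ (\operatorname{tr}T_1)I_p\big).$$
The matrix $G=\operatorname{diag}(\mathbf G,-tI_p)$ satisfies $G^{-1}+\mathcal S(G)=\operatorname{diag}(\mathbf B,0)$. Hence $\mathbf L_f=\mathbf L(1)$, where
$$\mathbf L(u)=G^{-1}+u(\ell+\ell^*)+u^2\mathcal S(G)=(I+u\ell^*G)\,G^{-1}(I+uG\ell).$$

Let $\mathcal T(T)=\mathcal S(G^TTG)$. Direct calculation gives $\{(G\ell)^2\}^*(G\ell)^2=\mathcal T^2(I)=\chi I$, and the same holds with $G^T$ in place of $G$. Neumann series then show that $\mathbf L(u)^{-1}$ is bounded uniformly for $u\in[0,1]$, and that $\mathsf E\,\mathbf L(u)^{-1}=G$. Choose $c_1$ so that $\|\mathbf L_f^{-1}\|\le1/(2c_1)$.

Fact (F1) now gives the first claim of (c). On that event, $\|\mathbf L^{-1}-\mathbf L_\eta^-\|\le\eta^2/c_1^3$, and likewise in the free model. The second claim follows by taking $\eta$ small and using (F2), because $v^T(\mathbf L^-_\eta)_{11}v'$ is $O(n^{-1/2})$-Lipschitz in $\sqrt p\,Y$.

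For (b), apply $\mathsf E$ to $\mathbf L(u)^{-1}\mathbf L(u)=I$. This gives $\mathsf E\{\mathbf L(u)^{-1}(\ell+\ell^*)\}=-uG\mathcal S(G)$. Therefore
$$\frac d{du}\operatorname{tr}\mathsf E\log|\mathbf L(u)|=u\operatorname{tr}G\mathcal S(G)=-2pu,$$
and so
$$\operatorname{tr}\mathsf E\log|\mathbf L_f|=\log\det(\mathbf B+t)-p\log t-p .$$
By its definition, $t$ minimizes the right side over $(0,\infty)$. Replacing $t$ by $1$ proves (b).

For (d), $\mathbf L_f^{-1}$ acts on vacuum vectors as $\sum_j(-G\ell)^jG$, and the terms lie in orthogonal levels of the Fock space. Thus
$$\mathsf E\{(\mathbf L_f^{-1})^*\,T\,\mathbf L_f^{-1}\}=G^T\sum_{j\ge0}\mathcal T^j(T)\,G .$$
Take $T=\operatorname{diag}(\mathbf B^T\mathbf B,0)$ and then $T=\operatorname{diag}(0,I)$. Summing the geometric series gives the two formulas.

**Step 4: proof of (a).** After enlarging $L$, suppose that $\operatorname{tr}\mathsf E(\mathbf L_f^*\mathbf L_f+\eta^2)^{-1}\le Lp$. We let $\eta\to0$ with $L$ fixed. All estimates are uniform in $n$ and $\mathbf M$.

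In $\mathcal G=\mathsf E(\mathcal H_f-i\eta)^{-1}$, the blocks linking $\mathbb R^N$ to $\mathbb R^p$ vanish by sign symmetry. Its normalized partial trace over $\mathbb R^p$ has the form $\begin{pmatrix}iv&-s\\-s&iv'\end{pmatrix}$. Here $s$ is real, $|s|\le\sqrt L$, and $c\eta\le v,v'\le L\eta$. Put
$$P=\mathbf B+s,\qquad \omega=(\eta+v)(\eta+v'),\qquad\Delta=s^2+vv',$$
$$A=p^{-1}\operatorname{tr}(PP^T+\omega)^{-1},\qquad D=p^{-1}\operatorname{tr}P^T(PP^T+\omega)^{-1}.$$
By (F3), the $\mathbb R^N$ part of $\mathcal G$ is the inverse of $\begin{pmatrix}-i(\eta+v')&P\\P^T&-i(\eta+v)\end{pmatrix}$. Substituting this in the $\mathbb R^p$ part of (F3) gives
$$v'=\Delta\{\eta+(\eta+v')A\},\qquad s=\Delta D .$$

The first identity yields $\Delta A\le L/(L+1)$ and $1/\Delta\le C(1+A)$. If $|s|$ were small, $A$ would be bounded and $\Delta$ would be small, which is impossible. So $|s|\ge c$, and hence $A\le C$. The block diagonal matrix $\mathbf M^\circ=sP^T(PP^T+\omega)^{-1}$ therefore satisfies
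$$\operatorname{tr}\mathbf M^\circ=p\{1+O(\eta^2)\},\qquad\|\mathbf M^\circ\|_F^2\le\frac{L}{L+1}\,p. \tag{8}$$

Suppose $s<0$. Since $A\le C$, only $O(\eta n)$ blocks have $\sigma_{\min}(P_i)<\sqrt\eta$. By Cauchy–Schwarz they contribute $O(\sqrt\eta\,n)$ to the trace in (8). On the other blocks, $M_i^\circ=sP_i^{-1}+O(\sqrt\eta)$. Because $\mathbf B$ has positive spectrum, the eigenvalues of $sP_i^{-1}$ are real and lie outside $(0,1)$. Schur's inequality then gives $\operatorname{tr}(sP_i^{-1})\le\|sP_i^{-1}\|_F^2$. Summing over these blocks contradicts (8) for small $\eta$.

Hence $s\ge c$, and $\mathbf M^\circ=s(\mathbf B+s)^{-1}+O(\eta^2)$. Now (8) gives $s=t+O(\eta^2)$ and $\chi(\mathbf M)\le L/(L+1)+O(\eta^2)$. ∎

### S.3 Counting solutions

Introduce independent vectors $\xi_i\sim\mathcal N(0,I_m)$. In (7) we now allow $F_\theta$ to be replaced by a family
$$F_\vartheta=\lambda_1F_\theta+\lambda_2Z+\bar U\lambda_3+\lambda_4\xi .$$
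Here $\vartheta=(\theta,\lambda)$ ranges over a compact convex set, the coefficients are $C^1$ in $\vartheta$, and $\partial F_\vartheta/\partial Z\in\mathcal M$.

Subject $i$ is *at a kink* if some coordinate of $Qx_i$ vanishes. Let $\mathbf M=\partial w/\partial Z$, using the weight $1-\tau$ at vanishing coordinates. Let $\hat\nu$ be the empirical law of $(e_i,\bar U_i,\xi_i,Z_i)$, and let $\nu$ be the law of $(e,\bar U,\xi,Z)$. We condition on the sequence $(e_i,\bar U_i,\xi_i)_{i\ge1}$, whose empirical laws converge almost surely in $W_2$.

Fix a $1/n$-net of values of $\vartheta$, of polynomial size. Write $P_v$ for the projection onto $v^\perp$. Call $(\vartheta,Z,h)$ *admissible* if $\vartheta$ is in the net, no subject is at a kink, $|h|^2=p$, and both $|w|^2$ and $Z^Tw$ are within $C$ of $p$. It is a *relaxed solution* for $Y$ if, in addition,
$$\mathcal F(Z,h):=(Z-w+Yh,\ P_hY^Tw)=0 .$$

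When $\|Y\|\le C$, each solution $(\vartheta,Z,h)$ of (7) has a *companion* $(\vartheta',Z',h,Y')$, constructed as follows. Take a net point $\vartheta'$ within $1/n$ of $\vartheta$. Move $x$ off the kinks by an arbitrarily small amount, keeping its weights. Define $Z'$ from this new $x$ by (2), let $w'$ be the resulting value of $w$, and put
$$Y'=(w'-Z')h^T/p+P_{w'}YP_h .$$
Then $|Z'-Z|+|w'-w|=O(n^{-1/2})$ and $\|\mathbf M'-\mathbf M\|=O(1/n)$. Since $Y=(w-Z)h^T/p+P_wYP_h$, we also have $\|Y'-Y\|_F=O(1/n)$. The triple $(\vartheta',Z',h)$ is a relaxed solution for $Y'$.

**Lemma 3.** *Let $\mathcal P$ be a Borel set of quadruples $(\vartheta,Z,h,Y)$, and let $\phi_N$ be the standard normal density on $\mathbb R^N$. Suppose that, uniformly in $\vartheta$ and $h$,*
$$\int_{\text{admissible }Z}\mathbb P\{\mathcal P\mid\mathcal F(Z,h)=0\}\,\phi_N(Z)\,dZ\le e^{-cn}.$$
*Then for every $\delta>0$, w.h.p. no solution of (7) with $\chi(\mathbf M)\le1-\delta$ has its companion in $\mathcal P$.*

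*Proof.* Fix $\vartheta$ and a pattern of weights. Where $w\ne0$, the field $\mathcal F$ is smooth, Gaussian and nondegenerate. The Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6) says that the expected number of its zeros with a given property is
$$\int \mathrm{density}_{\mathcal F(Z,h)}(0)\ \mathbb E\big[\,|\det\mathcal F'|\,\mathbf 1(\text{property})\mid\mathcal F(Z,h)=0\big]\,dZ\,dh .$$

The two components of $\mathcal F$ are independent. At an admissible point the density is
$$\phi_N(w-Z)\,(2\pi|w|^2/p)^{-(p-1)/2}=\phi_N(Z)\,(2\pi)^{-p/2}e^{p/2+O(1)} .$$
The sphere $|h|^2=p$ has volume $(2\pi)^{p/2}e^{p/2+O(\log n)}$.

Let $Y_h$ be the restriction of $Y$ to $h^\perp$. At a zero,
$$\mathcal F'=\begin{pmatrix}\mathbf B&Y_h\\Y_h^T&-\mu I\end{pmatrix}\begin{pmatrix}\mathbf M&0\\0&I\end{pmatrix},\qquad\mu=\frac{(w-Z)^Tw}{p}=O(1/n).$$
The first factor is within $O(1/n)$ of a compression of $\mathbf L$ to a hyperplane. On the event of Lemma 2(b), it follows that $|\det\mathcal F'|\le Ce^{-p+\epsilon n}$ whenever $\chi(\mathbf M)\le1-\delta/2$.

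The exponential factors in $p$ cancel. Sum over the patterns and the net, and take $\epsilon<c/2$. This shows that the set of matrices having a relaxed solution in $\mathcal P$ with $\chi(\mathbf M)\le1-\delta/2$ has exponentially small probability. By Gaussian isoperimetry, so does its $O(1/n)$ Frobenius neighbourhood. The companion construction completes the proof. ∎

**Lemma 4.** *(a) For all $\delta,\delta'>0$, w.h.p. every solution of (7) with $\chi(\mathbf M)\le1-\delta$ has $W_2(\hat\nu,\nu)\le\delta'$.*

*(b) Suppose $\vartheta_n\to\vartheta$ and $W_2(\hat\nu,\nu)\to0$. Then the subjects at kinks form a vanishing fraction and carry a vanishing share of the second moment of $\hat\nu$. Averages over subjects of any function of at most quadratic growth, jointly continuous in the parameter and the data off the kinks, converge to its expectation. If also $\mathbb E Z^TF_\vartheta=\kappa m$, then $t\to1$ and $\chi(\mathbf M)\to\mathbb E\|\partial F_\vartheta/\partial Z\|_F^2/(\kappa m)$.*

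*Proof.* (a) The distance $W_2(\hat\nu,\nu)$ is $n^{-1/2}$-Lipschitz in $Z$, and it tends to zero in probability under $\phi_N$. So the set $\mathcal P=\{W_2>\delta'/2\}$ has exponentially small Gaussian measure, and Lemma 3 applies.

(b) The kinks form a closed $\nu$-null set, since $Z$ has a density. Convergence in $W_2$ gives uniform integrability of squares. This proves the first two claims. For the last, Stein's identity gives $\operatorname{tr}\mathbf M/p\to1$. The function $t\mapsto\operatorname{tr}t(\mathbf B+t)^{-1}$ equals $\operatorname{tr}\mathbf M$ at $t=1$ and has derivative at least $cn$ on bounded sets. Hence $t\to1$, and the limit of $\chi(\mathbf M)$ follows. ∎

### S.4 Proof of Theorem 1

Work on the event of Lemma 1. At a root, put $Y_+=[\bar U/\sqrt p,Y]$, and let $\mathbf L_+$ be $\mathbf L$ with $Y_+$ in place of $Y$. Then
$$J:=Y_+^T\mathbf B^{-1}Y_+=\hat b\hat B/p,\qquad H=Y_+J^{-1}Y_+^T\mathbf B^{-1}.$$
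Block elimination reduces $\mathbf L_+$ to $\operatorname{diag}(\mathbf B,-J)$, using bounded factors with bounded inverses. Also, $\mathbf L$ is $\mathbf L_+$ with $k$ rows and columns removed. By interlacing,
$$\operatorname{tr}(\mathbf L^T\mathbf L+\eta^2)^{-1}\le C\{p+\operatorname{tr}(J^TJ+\eta^2)^{-1}+\eta^{-2}\}, \tag{9}$$
where $C$ does not depend on $\eta$.

If $S\le L$, then $\|J^{-1}\|_F^2\le CLp$. By (9) and Lemma 2(a), $\chi(\mathbf M)\le1-\delta_0$ for some $\delta_0>0$ depending on $L$. By Lemma 4(a), $W_2(\hat\nu,\nu)\to0$ in probability, uniformly over such roots.

Consider any sequence of such roots along which $W_2\to0$, and any limit point $\theta\in\Theta$ of $\hat\theta$. Pass to the limit in $|w|^2=Z^Tw=p$ and $\bar U^Tw=0$, using Lemma 4(b). This gives $\Psi(\theta)=0$ and $\chi(\theta)\le1-\delta_0$. Compactness of $\Theta$ proves (i).

For (ii), suppose that at most $\eta^2p$ singular values of $J$ are below $c$. The right side of (9) is then at most $C(1+c^{-2})p$ for large $n$, with $C$ independent of $\eta$. Choose $\eta$ for this bound by Lemma 2(a). If such roots occurred with nonvanishing probability, the preceding argument would produce a stable solution. Finally, $J$ and $\hat B/N$ differ by a factor in $[c,C]$. ∎

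### S.5 Proof of Theorem 2

**Step 1: a deformation that preserves $\Psi$.** By dominated convergence, $\theta\mapsto F_\theta$ is $C^1$ as a map into $L^2$. Decompose it as
$$F_\theta=\kappa_\theta Z+\bar Uc_\theta+F_\theta^\perp,$$
where $F_\theta^\perp$ is orthogonal in $L^2$ to $Z$ and to the columns of $\bar U$. Put $s_\theta=(\mathbb E|F^\perp_\theta|^2/m)^{1/2}$. At $\theta_*$ we have $(\kappa_\theta,c_\theta,s_\theta^2)=(\kappa,0,\kappa(1-\kappa))$. For $\theta$ near $\theta_*$ and $\lambda\in[0,\pi/2]$, define
$$F_{\theta,\lambda}=\kappa_\theta Z+\bar Uc_\theta+\cos\lambda\,F_\theta^\perp+\sin\lambda\,s_\theta\xi .$$

By orthogonality, the function $\Psi$ computed from $F_{\theta,\lambda}$ does not depend on $\lambda$. The Jacobian in $Z$ is $M_{\theta,\lambda}=\kappa_\theta I+\cos\lambda\,(M_\theta-\kappa_\theta I)$, which lies in $\mathcal M$. Since $\mathbb E\operatorname{tr}M_\theta=m\kappa_\theta$, we have $\mathbb E\|M_{\theta,\lambda}\|_F^2\le\mathbb E\|M_\theta\|_F^2$. Thus $\theta_*$ is regular and stable for every $\lambda$.

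Let $\mathcal K$ be the compact set of all $(\lambda,\theta,Z,h)$ that solve (7) for this family and satisfy $|\theta-\theta_*|\le\delta$ and $W_2(\hat\nu,\nu)\le\delta$. Take $\delta$ so small that $\theta_*$ is the only zero of $\Psi$ in this ball. By Lemma 4(b), we may also assume that $\chi(\mathbf M)$ stays below a constant less than 1 on $\mathcal K$. Lemma 4 then gives
$$\sup_{\mathcal K}\{|\theta-\theta_*|+W_2(\hat\nu,\nu)\}\xrightarrow{p}0. \tag{10}$$

**Step 2: w.h.p. every point of $\mathcal K$ is nondegenerate.** Let $\mathbf F=\partial w/\partial\theta$. Give increments $(\dot Z,\dot h,\dot\theta)$ the squared norm $|\dot Z|^2+|\dot h|^2+n|\dot\theta|^2$. For a block diagonal $\tilde{\mathbf M}$, put $\dot w=\tilde{\mathbf M}\dot Z+\mathbf F\dot\theta$. With $\tilde{\mathbf M}=\mathbf M$, the linearization of (7) is, up to scaling,
$$\mathcal D(\dot Z,\dot h,\dot\theta)=\big(\dot Z-\dot w+Y\dot h,\ \ Y^T\dot w,\ \ n^{-1/2}(h^T\dot h,\ w^T\dot w,\ \bar U^T\dot w)\big).$$

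Fix an admissible point with $|\theta-\theta_*|\le2\delta$ and $W_2\le2\delta$. Fix also $\tilde{\mathbf M}$, with blocks in $\mathcal M$, that differs from $\mathbf M$ in at most $\epsilon n$ blocks. We claim that there are $c_2,c_3>0$ such that, for all small $\epsilon$ and $\delta$,
$$\mathbb P\{\sigma_{\min}(\mathcal D)<c_2\mid\mathcal F=0\}\le e^{-c_3n}. \tag{11}$$

Under the conditioning, $Yh=w-Z$ and $Y_h=P_w\tilde Y$, where $\tilde Y$ is $N\times(p-1)$ with i.i.d. $\mathcal N(0,1/p)$ entries. Build $\tilde{\mathbf B}$ and $\tilde{\mathbf L}$ from $\tilde{\mathbf M}$ and $\tilde Y$. For small $\epsilon$ and $\delta$, the associated $t$ is as close to 1 as we wish, and $\chi(\tilde{\mathbf M})$ stays below a constant less than 1. The change from $p$ to $p-1$ is negligible.

Apply Lemma 2(c). Outside an exponentially rare event, $\tilde Y$ and $\tilde{\mathbf L}^{-1}$ are bounded. Moreover, $(\tilde{\mathbf L}^{-1})_{11}$ agrees with $\tilde{\mathbf M}$, to a small prescribed accuracy, as a bilinear form on the space
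$$\mathcal V=\operatorname{span}\big(w,\ Z,\ \bar U,\ \tilde{\mathbf B}^Tw,\ \tilde{\mathbf M}^{-1}\mathbf F\big),$$
whose dimension is bounded.

Suppose a unit increment has image of norm below $c_2$. Write $\approx$ for equality up to an error that becomes arbitrarily small when $c_2,\epsilon,\delta$ and the prescribed accuracy are small. We may replace $\dot h$ by its projection on $h^\perp$. Put $\hat w=w/|w|$ and $z=\hat w^T\tilde Y\dot h$. The components of $\mathcal D$ give
$$n^{-1/2}[w,Z,\bar U]^T\dot w\approx0,\qquad \tilde{\mathbf L}\binom{\dot w}{\dot h}\approx\binom y0,\qquad y=\tilde{\mathbf M}^{-1}\mathbf F\dot\theta+z\hat w .$$
The condition involving $Z$ comes from the component of $Y^T\dot w$ along $h$. Consequently, $v^T\dot w\approx v^T\tilde{\mathbf M}y$ for all unit $v\in\mathcal V$. Using $\tilde{\mathbf B}\tilde{\mathbf M}=I-\tilde{\mathbf M}$, we get
$$z\approx\hat w^T(y-\tilde{\mathbf B}\dot w)\approx\hat w^T\tilde{\mathbf M}y\approx\hat w^T\dot w\approx0 .$$
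Therefore $n^{-1/2}[w,Z,\bar U]^T\mathbf F\dot\theta\approx0$. By Lemma 4(b) and Step 1,
$$n^{-1}[w,Z,\bar U]^T\mathbf F\approx\operatorname{diag}(\tfrac12,1,I_k)\,\Psi'(\theta_*),$$
which is invertible. Hence $\sqrt n\,\dot\theta\approx0$. Then $y\approx0$, so $(\dot w,\dot h)\approx0$ and $\dot Z\approx0$. This contradicts the unit norm and proves (11).

At a fixed precision, the possible matrices $\tilde{\mathbf M}$ have a net of size $\exp\{C\epsilon\log(1/\epsilon)n\}$. For small $\epsilon$, the bound (11) therefore holds for all of them simultaneously, with $c_2/2$ and $c_3/2$. By Lemma 3, w.h.p. the lower bound $c_2/2$ holds at the companion of every point of $\mathcal K$.

At a point of $\mathcal K$, any element of the Clarke generalized Jacobian is obtained by changing the blocks of $\mathbf M$ and $\mathbf F$ only for subjects at kinks. The new blocks of $\mathbf M$ lie in the convex set $\mathcal M$. By Lemma 4(b), for small $\delta$ there are at most $\epsilon n$ such subjects, and the change in $\mathbf F/\sqrt n$ is arbitrarily small. Passing to the companion changes $\mathcal D$ by a further $o(1)$. Thus, w.h.p., every generalized Jacobian in $(Z,h,\theta)$ at every point of $\mathcal K$ has $\sigma_{\min}\ge c_2/4$.

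**Step 3: continuation.** The Lipschitz implicit function theorem (Clarke, 1983, Section 7.1) says that, when all these Jacobians are invertible, the solution set is locally the graph of a continuous function of $\lambda$. By (10), w.h.p. no point of $\mathcal K$ is on the boundary of its two constraints. Since $\mathcal K$ is compact, the number of its points above $\lambda$ is finite and constant on $[0,\pi/2]$.

We count them at $\lambda=\pi/2$. Since $\Psi$ is a smooth function of $(\kappa_\theta,c_\theta,s_\theta)$ and $\Psi'(\theta_*)$ is invertible, these are local coordinates for $\theta$. Let $\Pi$ project onto the orthogonal complement of the columns of $Y$. The first two equations of (7), together with $\bar U^Tw=0$, are equivalent to
$$c_\theta=-s_\theta(\bar U^T\Pi\bar U)^{-1}\bar U^T\Pi\xi,\qquad w=\frac{s_\theta\,\Pi\xi_0}{1-\kappa_\theta},\qquad h=\frac{s_\theta}{\kappa_\theta}(Y^TY)^{-1}Y^T\xi_0,\qquad Z=w-Yh,$$
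where $\xi_0=\xi-\bar U(\bar U^T\Pi\bar U)^{-1}\bar U^T\Pi\xi$.

The equations $|w|^2=|h|^2=p$ then determine $s_\theta/(1-\kappa_\theta)$ and $s_\theta/\kappa_\theta$. So there is exactly one solution with $s_\theta>0$ and $0<\kappa_\theta<1$. We have $|\xi_0-\xi|=O_P(1)$, and
$$|\Pi\xi|^2/p\xrightarrow{p}\frac{1-\kappa}{\kappa},\qquad|(Y^TY)^{-1}Y^T\xi|^2/p\xrightarrow{p}\frac{\kappa}{1-\kappa}.$$
The coordinates of the solution therefore converge to those of $\theta_*$. Here $\mathbf M=\kappa_\theta I$ and $\chi(\mathbf M)=p/N$, so Lemma 4(a) places this solution in $\mathcal K$ w.h.p.

Hence $\mathcal K$ has exactly one point at $\lambda=0$. By Lemma 1 it is a root, and by (10) its discrepancy tends to zero. Conversely, any root with discrepancy at most $\delta$ has $\chi(\mathbf M)$ below a constant less than 1, so w.h.p. it belongs to $\mathcal K$ by Lemma 4(a).

**Step 4: the bread.** Suppose a unit vector $v=(v_1,v_2)\in\mathbb R^k\times\mathbb R^p$ has $|Jv|=\varrho$. Take the increment
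$$\dot a=\dot b=0,\qquad\dot\gamma=v_1/\sqrt p,\qquad\dot h=v_2,\qquad\dot w=-\mathbf B^{-1}Y_+v,\qquad\dot Z=\dot w-Y\dot h.$$
All components of its image under $\mathcal D$ are $O(\varrho)$, except those involving $h^T\dot h$ and $w^T\dot w$.

Consider also the two increments $(\dot Z,\dot h,\dot a,\dot\gamma,\dot b)$ equal to $(Z,h,a,\gamma,0)/\sqrt n$ and $(w,0,0,0,b)/\sqrt n$. By (2) and homogeneity, both have $\dot w=w/\sqrt n$, and both are sent to zero in all but those two components. Add multiples of them so that $h^T\dot h=w^T\dot w=0$.

By Step 2, the resulting increment has norm $O(\varrho)$. Since $a\ge c$, its $a$ component shows that the first multiple is $O(\varrho)$. Its $h$ and $\gamma$ components then give $|v|=O(\varrho)$. Thus $\sigma_{\min}(J)\ge c$.

**Step 5: the sensitivity.** Now $\mathbf L_+^{-1}$ is bounded. Up to $O(\eta^2)$ in operator norm, it differs from $\mathbf L_\eta^-$, padded with zeros, by a matrix of bounded rank and norm $O(1/\eta)$. Lemma 2(d) therefore applies to $\mathbf L_+^{-1}$.

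We have $I-H=\mathbf B(\mathbf L_+^{-1})_{11}$ and $t\to1$. Hence
$$\frac{\|I-H\|_F^2}{p}\xrightarrow{p}\frac{1/\kappa-2+\chi}{1-\chi}.$$
Since $\operatorname{tr}H=p+k$, this is equivalent to (3). ∎

### S.6 Proof of Theorem 3

Let $\mathbf W$ be the $N\times n$ block diagonal matrix with blocks $w_i$. From the definitions,
$$\hat C=\frac{\alpha^2}{p}\,EE^T,\qquad E=J^{-1}Y_+^T\mathbf W=(\mathbf L_+^{-1})_{21}\mathbf B\mathbf W .$$
The $|w_i|^2$ are uniformly integrable and $\mathbf L_+^{-1}$ is bounded. We may therefore truncate the $w_i$ at a large constant, with an arbitrarily small error in $\|E\|_F^2/p$. After truncation, the $k$ rows belonging to $\gamma$ contribute $O(1)$ to $\|E\|_F^2$.

Apply Lemma 2(d) as in Step 5, with $\mathbf T$ a multiple of $\mathbf B\mathbf W$ whose blocks are padded with zero columns. Since $\mathbf G\mathbf B=I-\mathbf M+o_P(1)$, Lemma 4(b) gives (4).

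Multiplying all $X_i$ on the right by one orthogonal matrix, with the errors held fixed, rotates $\hat\beta-\beta_0$ and leaves the discrepancy unchanged. On the event that the root of Theorem 2 is unique, its direction is thus uniform on the sphere. This gives the normal limit with $\alpha$ in place of $\tilde\alpha$. Moreover, $\tilde b=t\hat b$, so $\tilde\alpha/\alpha=t\to1$ in probability.

Finally, $v^T\Sigma^{-1}v\big/v^T(\sum_iX_i^TK^{-1}X_i)^{-1}v$ is chi-squared with $N-p+1$ degrees of freedom. ∎

### S.7 Proof of Theorem 4

**Part (i).** Under (5), equation (2) separates by coordinates in the variable $Qx$. Put
$$s^2=1+a^2\sigma^2,\qquad\zeta=\gamma/s,\qquad \mu_+=\frac{b\tau}{1+b\tau},\qquad\mu_-=\frac{b(1-\tau)}{1+b(1-\tau)}.$$
Let $\omega(z)=\mu_+z$ for $z>0$ and $\omega(z)=\mu_-z$ otherwise. With $G\sim\mathcal N(0,R)$,
$$F_\theta=sQ^{-1}\omega(G-\zeta\mathbf 1),\qquad M_\theta=Q^{-1}\operatorname{diag}\{\omega'(G-\zeta\mathbf 1)\}\,Q .$$
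The last two limiting equations become
$$\mu_+\Phi(-\zeta)+\mu_-\Phi(\zeta)=\kappa,\qquad\mu_+f(-\zeta)-\mu_-f(\zeta)=0 . \tag{12}$$
As a linear system in $(\mu_+,\mu_-)$, this has determinant $-1$ and solution $\mu_\pm=\kappa f(\pm\zeta)$.

The function $f(z)=\int_0^\infty ue^{zu-u^2/2}du$ has positive derivative and increases from $0$ to $\infty$. On the interval where both $\mu_\pm<1$, the left side of (6) therefore increases from $0$ to $\infty$. So $(\zeta,b)$ is unique. It does not depend on $R$, and $\zeta=0$ only for $\tau=1/2$.

We have $\mu_+-\mu_-=\kappa\zeta/\phi(\zeta)$. The derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner. Hence, for standard normals $G_1,G_2$ with correlation $\rho$,
$$\mathbb E\,\omega'(G_1-\zeta)\,\omega'(G_2-\zeta)=\kappa^2j(\rho).$$
By Gaussian integration by parts, this is also the derivative in $\rho$ of $\mathbb E\,\omega(G_1-\zeta)\,\omega(G_2-\zeta)$. The latter expectation vanishes at $\rho=0$ by (12). Consequently $\chi(\theta)=\chi_R$, and the first limiting equation is $s^2q_R=1$.

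If $\chi_R\ge1$, there is no stable solution, and Theorem 1 applies.

Suppose $\chi_R<1$. The map $z\mapsto Q^{-1}\omega(Qz-\zeta\mathbf 1)$ has mean zero under the standard normal law. The Gaussian Poincaré inequality gives $0<q_R\le\chi_R$, strictly when $\tau\ne1/2$. There is thus exactly one solution, and it has $a^2\sigma^2=1/q_R-1>0$.

To check regularity, use the coordinates $(a,\zeta,b)$. At the solution, only the first equation has a nonzero derivative in $a$. The Jacobian of (12) in $(\zeta,b)$ is, up to sign, the determinant of the two vectors $\partial_b(\mu_+,\mu_-)$ and $\kappa(f'(\zeta),-f'(-\zeta))$. The first has two positive entries and the second has entries of opposite signs, so the determinant is nonzero. Theorems 1 and 2 now give (i), the two limits being $1/a^2$ and $\gamma/a$.

**Part (ii).** We have $\sum_{s,t}(R^{-1})_{st}R_{st}=m$. For AR(1), the nonzero off-diagonal entries of $R^{-1}$ are the $2(m-1)$ adjacent ones, each equal to $-\rho/(1-\rho^2)$. For the exchangeable structure, every off-diagonal entry equals $-\rho/[(1-\rho)\{1+(m-1)\rho\}]$. This gives the formula.

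At $\rho=0$, $\chi_R=\mathbb E(\omega')^2/\mathbb E\,\omega'<1$. The function $d$ is strictly increasing. The quotient $\{j(1)-j(\rho)\}/(1-\rho)$ is the average of $j'$ over $[\rho,1]$, and $j'$ increases to infinity. So $\chi_R$ increases continuously to infinity and crosses 1 exactly once.

At $\rho_c$, the strict Poincaré inequality gives $q_R<1$, so the limit of $\alpha^2$ stays bounded. For $\rho\le\rho_c$, the matrix $I-M_\theta$ has a uniformly bounded inverse. The numerator in (4) is therefore at least $c\,\mathbb E|F_\theta|^2=c\kappa m$, and the limits in (3) and (4) both diverge.

**Part (iii).** As $\tau\uparrow1$, $\zeta$ increases to the value at which $\mu_+=1$. Take this value and let $\kappa\to0$. Then $\zeta\to\infty$ and $\mu_-\le\kappa$. The identity $\mu_+-\mu_-=\kappa\zeta/\phi(\zeta)$ gives $\Phi(-\zeta)\sim\kappa$.

For $s\ne t$ we have $|R_{st}|<1$, so $\mathbb P(G_s>\zeta,G_t>\zeta)=o(\Phi(-\zeta))$. Hence $\kappa j(R_{st})$ tends to 1 for $s=t$ and to 0 otherwise. Therefore $\chi_R\to\operatorname{tr}(R^{-1})/m$, which exceeds 1 when $R\ne I$. Replacing $\tau$ by $1-\tau$ changes only the sign of $\zeta$. ∎

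## References

Asgari, K., Montanari, A., and Saeed, B. (2025). Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Bandeira, A. S., Boedihardjo, M. T., and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234. Numbering as in arXiv:2108.06312.

Barry, A., Oualkacha, K., and Charpentier, A. (2018). A new GEE method to account for heteroscedasticity, using asymmetric least-square regressions. arXiv:1810.09214.

Bellec, P. C., Shen, Y., and Zhang, C.-H. (2022). Asymptotic normality of robust M-estimators with convex penalty. *Electronic Journal of Statistics*, 16.

Celentano, M., Fan, Z., and Mei, S. (2023). Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. *Annals of Statistics*, 51.

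Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.

de Almeida, J. R. L. and Thouless, D. J. (1978). Stability of the Sherrington–Kirkpatrick solution of a spin glass model. *Journal of Physics A*, 11.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probability Theory and Related Fields*, 166.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS*, 110.

Fyodorov, Y. V. and Khoruzhenko, B. A. (2016). Nonlinear analogue of the May–Wigner instability transition. *PNAS*, 113.

Haagerup, U. and Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. *Annals of Mathematics*, 162.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *American Journal of Mathematics*, 121.

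Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika*, 73.

Liu, S. X., Adhikari, T., and Pandit, P. (2026). Precise asymptotics of non-convex M-estimators. arXiv:2611.30798.

Maillard, A., Ben Arous, G., and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. *Mathematical and Scientific Machine Learning*.

Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55.

Touboul, J. (2026). On the number of equilibria of random recurrent neural networks. arXiv:2612.43803.

Vilucchio, M., Dandi, Y., Gerbelot, C., and Krzakala, F. (2025). Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula. arXiv:2502.20003.

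Wang, L. (2011). GEE analysis of clustered binary data with diverging number of covariates. *Annals of Statistics*, 39.
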